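\documentclass[12pt,a4paper]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,microtype,enumitem,amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem*{task}{Task}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mr}{\operatorname{mr}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Conclusive Identification With Shared Entanglement: Constantly Many Bits Versus Polynomially Many Qubits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
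\maketitle

\begin{abstract}
In \emph{conclusive identification}, the receiver of a noisy classical channel has to recognize the symbols that arrive uncorrupted. He may answer inconclusively, but he must never be wrong. Chattopadhyay et al., who introduced the task, asked whether shared entanglement can do more for it than superdense coding. We show that it can reduce polynomially many qubits of assistance to a constant number of classical bits. For every large $b$ we construct a channel with at most $2^b$ inputs on which entanglement and $O(\log(1/\varepsilon))$ one-way bits identify each uncorrupted input with probability $1-\varepsilon$. Without entanglement, a protocol that exchanges $b^{1/11}$ qubits has worst-case success probability at most $2^{-b^{1/11}}$, even with interaction and unlimited shared randomness. For the $m$-fold co-normal product channel the same holds with $mb^{1/11}$ in place of $b^{1/11}$. This gives a constant versus polynomial separation between zero-error (Las Vegas) quantum communication with and without entanglement, for a partial Boolean function. It also gives two-outcome Bell experiments whose exact simulation without entanglement needs polynomially many qubits of communication. The proof is a lower bound on the rank of matrices with a prescribed zero pattern, obtained from mixing in quasirandom groups.
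\end{abstract}

\section{Introduction}

Zero-error information theory, founded by Shannon~\cite{Shannon}, turns communication problems into questions about graphs. Quantum resources change the answers. Shared entanglement can raise the zero-error capacity of a classical channel~\cite{CLMW}, and it can lower the cost of source coding with side information~\cite{BBLPS,CMRSSW}.

Chattopadhyay et al.~\cite{Source} recently introduced a further task of this kind. Alice sends a symbol through a noisy channel $N$, and Bob, helped by a noiseless side channel, must certify that the symbol arrived intact. They showed that the classical side channel must have $\chi(\mathtt S_N)$ symbols, where $\mathtt S_N$ is the support graph of $N$. A quantum side channel whose dimension is the orthogonal rank $\xi(\mathtt S_N)$ is enough, and this can be exponentially smaller. Their fourth open problem asks whether shared entanglement has any role in the task beyond superdense coding~\cite{BW}, which saves a factor of two in the number of qubits.

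This is a case of a long-standing question: how much can prior entanglement save for parties who are already allowed to send qubits? The difficulty is that most lower-bound methods for quantum communication also apply in the presence of entanglement~\cite{LS}, and so cannot separate the two models.

\subsection*{Main Contributions}

\noindent$\checkmark$ {\it A Constant Versus Polynomial Separation}\smallskip

\noindent Our main result, Theorem~\ref{thm:main}, answers the question of~\cite{Source}.
\begin{quote}
\emph{There are channels with $b$-bit inputs on which entanglement and $O(1)$ classical bits identify every uncorrupted input with probability $0.99$. Without entanglement, even a worst-case success probability above $2^{-b^{1/11}}$ requires more than $b^{1/11}$ qubits.}
\end{quote}
False identification is forbidden in both models. The lower bound allows interaction and shared randomness, and it grows linearly in $m$ for the co-normal product channels $N^{\times m}$ of~\cite{Source}.\medskip

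\noindent$\checkmark$ {\it Communication Complexity and Bell Correlations}\smallskip

\noindent It follows that there is a partial Boolean function whose Las Vegas communication cost is $O(1)$ bits with entanglement and $b^{\Omega(1)}$ qubits without it (Corollary~\ref{cor:cc}). No such separation is possible with two-sided bounded error, because there a constant-cost protocol with entanglement can be replaced by a constant-cost classical one~\cite{SZ}. We also obtain two-outcome measurements on a maximally entangled state whose statistics need $b^{\Omega(1)}$ qubits of communication to simulate exactly (Corollary~\ref{cor:bell}). In contrast, two classical bits reproduce the correlators of any such experiment when the marginals are ignored~\cite{RT}.\medskip

\noindent$\checkmark$ {\it A Rank Bound That Entanglement Escapes}\smallskip

\noindent Our inputs are pairs $(A,B)$ of subsets of a power of $\mathrm{SL}_2(\mathbb F_p)$. A protocol attaches a subspace to each $A$. We prove that in low dimension the subspace of a random $A$ lies in the span of the subspaces of the sets $A'\subseteq B$, although $B$ is independent of $A$. A high-dimensional representation of the group avoids this containment, and entanglement lets the parties use that representation without transmitting it.\medskip

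\noindent$\clubsuit$ {\it Organization}\smallskip

\noindent Section~\ref{sec:overview} states the task and relates it to matrix rank. Section~\ref{sec:ent} constructs the channels and the protocol with entanglement. Section~\ref{sec:lower} proves the lower bound and its consequences. Section~\ref{sec:disc} discusses the scope of the results.\medskip

\noindent$\clubsuit$ {\it Related Works}\smallskip

\noindent Hasegawa, Le Gall and Modanese~\cite{HLM} gave a relational problem that needs no communication with entanglement and linearly many qubits without it. The closest result for functions is the exponential separation of Anselm, Kundu, Lalonde and Nayak~\cite{AKLN} in the one-way model. Ours concerns a promise problem in a stricter error model. In return, the cost with entanglement is constant and the lower bound holds for interactive protocols.

Ciardo and Mottet~\cite{CM} proved that graphs with quantum chromatic number three can have arbitrarily large chromatic number. Since $\chi$ is bounded by a function of $\xi$~\cite{Cameron}, their graphs already give an unbounded gap for one-way protocols that always succeed. That argument gives no polynomial bound by itself, and it does not cover inconclusive answers. Tavakoli~\cite{Tavakoli} showed that no bounded amount of classical communication simulates an entanglement-assisted trit. Gazi et al.~\cite{Gazi} study one-bit zero-error certification of equality in order to compare other sets of correlations. To our knowledge, no constant versus polynomial separation between quantum communication with and without entanglement has appeared for a Boolean promise problem.

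Several of our tools are known. The link between rank and protocols without false acceptance is due to de Wolf~\cite{deWolf}. The change of inner product in Lemma~\ref{lem:scale} is a form of Forster's scaling~\cite{Forster}, and its proof follows~\cite{BCCT}. Lemma~\ref{lem:list} combines that scaling with a low-degree polynomial, in the spirit of~\cite{RS}; its statement is modelled on fragment lemmas for set systems~\cite{ALWZ}. The mixing estimate is due to Gowers~\cite{Gowers}. Encoding a containment problem by subspaces of a group representation comes from work on subgroup membership~\cite{ALRT}; see also~\cite{AKLN}.

\section{Overview}\label{sec:overview}

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. We use the terminology of~\cite{Source}.

\begin{definition}[SNFC Channel and Support Graph]
A channel $N:X\to X$ is symmetric not-fully-corrupted (SNFC) if $P(x|x)>0$ for all $x$, and $P(y|x)>0$ exactly when $P(x|y)>0$. Its support graph $\mathtt S_N$ joins distinct $x,y$ when $P(y|x)>0$.
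\end{definition}

The co-normal power $\mathtt S^{\times m}$ of a graph joins two $m$-tuples of vertices when they are adjacent in at least one coordinate. We write $N^{\times m}$ for any SNFC channel with support graph $\mathtt S_N^{\times m}$.

\begin{task}[Conclusive Identification]
Alice holds the input $x$ and Bob holds the output $y$. After some assisting communication, Bob answers either \textsc{yes} or \textsc{inconclusive}. If $y\neq x$ and $P(y|x)>0$, he must never answer \textsc{yes}. The \emph{success probability} is the minimum over $x$ of the probability that he answers \textsc{yes} when $y=x$.
\end{task}

The assisting communication may go in both directions, and a classical bit counts as a qubit.

\begin{definition}[Minimum Rank]
A complex matrix $M$ indexed by the vertices of $\mathtt S$ \emph{fits} $\mathtt S$ if its diagonal entries are nonzero and $M_{xy}=0$ whenever $x,y$ are adjacent. The least rank of such a matrix is denoted $\mr(\mathtt S)$.
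\end{definition}

This is the Haemers bound~\cite{Haemers} of the complement of $\mathtt S$. Gram matrices show that $\mr(\mathtt S)\le\xi(\mathtt S)$, and Kronecker products show that $\mr(\mathtt S^{\times m})\le \mr(\mathtt S)^m$.

\begin{proposition}\label{prop:rank}
Suppose that a protocol without prior entanglement exchanges $q$ qubits and has success probability $\eta>0$. Without shared randomness, $\mr(\mathtt S_N)\le4^q$. With shared randomness, $\mr(\mathtt S_N)\le 4^q(1+\eta^{-1}\ln|X|)$.
\end{proposition}

\begin{proof}
Fix the shared randomness and purify the protocol. Expanding each transmitted qubit in a basis writes the final state as $\sum_{w\in\{0,1\}^q}\alpha_w(x)\otimes\beta_w(y)$. Hence the matrix of probabilities of \textsc{yes}, taken over all pairs $(x,y)$, has rank at most $4^q$~\cite{BdW}. This matrix is nonnegative and almost surely vanishes on all edges. That proves the first claim.

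For the second, add the matrices of $t=\lfloor\eta^{-1}\ln|X|\rfloor+1$ independent random strings. Some diagonal entry of the sum is zero with probability at most $|X|(1-\eta)^t<1$.
\end{proof}

\section{Conclusive Identification With Shared Entanglement}\label{sec:ent}

\subsection{Setup and Preliminaries}

Throughout, $c$ is a sufficiently large integer, and
\begin{equation}\label{eq:par}
\ell=\lceil\log c\rceil,\qquad \nu=c^3\ell^5,\qquad k=64\nu,\qquad k_0=c\ell^3,\qquad T=1536c^2 .
\end{equation}
In particular $1+\log k\le4\ell$. By Bertrand's postulate there is a prime $p$ such that
\[
Q:=(p-1)/2\ge2^{kc\ell^4},\qquad \log p=O(kc\ell^4).
\]
Let $\Gamma=\mathrm{SL}_2(\mathbb F_p)$. By a theorem of Frobenius, every nontrivial irreducible complex representation of $\Gamma$ has dimension at least $Q$ (see~\cite{Gowers}).

The elements of $\Omega=\Gamma^k$ are called \emph{points}. For a partition $\cP$ of $[k]$, let $K_\cP\le\Omega$ be the subgroup of tuples that are constant on each part.

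\begin{definition}[Merging Process]\label{def:merge}
Start with the partition of $[k]$ into singletons. While some size occurs at least $2k_0$ times among the parts, take the smallest such size. If it occurs $j$ times, put $h=\lfloor j/2\rfloor$, and select by a fixed rule $2h$ parts $I_1,\dots,I_h,I'_1,\dots,I'_h$ of that size. Merge $I_a$ with $I'_{a'}$, where $(a,a')\in[h]^2$ is uniformly random.
\end{definition}

\begin{observation}\label{obs:merge}
The part sizes and the value of $h$ at each step do not depend on the random choices. The process takes fewer than $k$ steps and ends with at most $8c\ell^4$ parts. The sum of $h^{-2}$ over all steps is at most $8/(c\ell^2)$.
\end{observation}

Indeed, all sizes are powers of two, so there are at most $4\ell$ of them, and they are treated in increasing order. While one size is being treated, $h$ drops by one at each step and stays at least $k_0$. That size therefore contributes at most $2/k_0$ to the sum and leaves fewer than $2k_0$ parts.

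\begin{definition}[Cell]
A \emph{cell} is a coset $gK_\cP\subseteq\Omega$, where $\cP$ is any partition having the final part sizes of the merging process.
\end{definition}

Fix a nontrivial irreducible unitary representation $\pi$ of $\Gamma$ on a space $\mathcal K$. Let $\mathcal H=\C^k\otimes\mathcal K$, with normalized trace $\tau$. To a point $g$ attach the subspace
\[
L(g)=\Big\{\sum_{a=1}^k e_a\otimes\pi(g_a)v\ :\ v\in\mathcal K\Big\},
\]
whose orthogonal projection is
\[
P_g=\frac1k\sum_{a,a'}e_ae_{a'}^*\otimes\pi(g_ag_{a'}^{-1}).
\]
For $B\subseteq\Omega$, let $P_B$ project onto $\sum_{g\in B}L(g)$. Thus $A\subseteq B$ implies $P_A\le P_B$.

We have $\tau(P_g)=1/k$, and $\E P_g=I/k$ for uniform $g$. The range of $P_{gK_\cP}$ lies in the sum, over the parts $J$ of $\cP$, of the spaces $\{\sum_{a\in J}e_a\otimes\pi(g_a)v:v\in\mathcal K\}$. Hence every cell $Y$ satisfies
\begin{equation}\label{eq:cell}
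\tau(P_Y)\le 8c\ell^4/k .
\end{equation}

\subsection{The Channel}

\begin{definition}[The Graph $\mathtt G_c$]
A pair $(A,B)$ of subsets of $\Omega$ is \emph{admissible} if $|A|\le\nu$, the set $B$ is a union of at most $4\nu$ points and at most $T$ cells, and
\[
\tau\big(P_A(I-P_B)\big)\ge2^{-7}.
\]
The vertices of $\mathtt G_c$ are the admissible pairs. Two pairs $(A,B)$ and $(A',B')$ are adjacent if $A\subseteq B'$ or $A'\subseteq B$.
\end{definition}

An admissible pair has $A\not\subseteq B$, so the graph has no loops. Add a hub vertex adjacent to all others, and let $N_c:X\to X$ be any SNFC channel with the resulting support graph. Every input can produce the hub, and every output can come from at least two inputs. In the notation of~\cite{Source}, this says that $c_\circ(N_c)=0$ and $\mathrm{ci}_\circ(N_c)=0$. An input is described by $O(k)$ points and partitions, so
\begin{equation}\label{eq:size}
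\log|X|=O(k^2\log p)=O(c^{10}\log^{19}c).
\end{equation}

\begin{lemma}\label{lem:adm}
Let $B$ be a union of at most $4\nu$ points and at most $T$ cells, and let $A$ consist of $\nu$ independent uniform points. Then $(A,B)$ is admissible with probability at least $1/2$.
\end{lemma}

\begin{proof}
By \eqref{eq:par} and \eqref{eq:cell}, $\tau(P_B)\le1/16+O(1/\ell)\le1/8$. Put $\alpha=\nu/k=2^{-6}$, and let $\Sigma$ be the sum of the $\nu$ sampled projections $P_g$. Then $\E\Sigma=\alpha I$ and $\E\Sigma^2\le(\alpha+\alpha^2)I$. Since $P_A\ge2\Sigma-\Sigma^2$, we get $\E P_A\ge(\alpha-\alpha^2)I$.

The variable $\tau(P_A(I-P_B))$ therefore has mean at least $3\alpha/4$. It never exceeds $\alpha$, so it is at least $\alpha/2$ with probability at least $1/2$.
\end{proof}

\subsection{Constantly Many Bits Suffice}

\begin{theorem}\label{thm:upper}
For every $\varepsilon\in(0,1)$, shared entanglement and $1+\lceil2^{14}\ln(1/\varepsilon)\rceil$ classical bits from Alice to Bob achieve success probability at least $1-\varepsilon$ on $N_c$.
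\end{theorem}

\begin{proof}
Alice first sends one bit that says whether $x$ is the hub. This settles every case in which $x$ or $y$ is the hub. Otherwise write $x=(A,B)$ and $y=(A',B')$. One round uses two maximally entangled states on $\mathcal H\otimes\mathcal H$.

\emph{Encoding:} Alice measures the projection $P_A^{\top}$ on the first state and $(I-P_B)^{\top}$ on the second. She sends one bit that says whether both tests passed.

\emph{Decoding:} Bob measures $I-P_{B'}$ on the first state and $P_{A'}$ on the second. The round succeeds if all four tests pass. Bob answers \textsc{yes} if some round succeeds.

\emph{Correctness:} A round succeeds with probability
\[
\tau\big(P_A(I-P_{B'})\big)\,\tau\big((I-P_B)P_{A'}\big).
\]
This is zero when $x$ and $y$ are adjacent, and at least $2^{-14}$ when $x=y$. So $\lceil2^{14}\ln(1/\varepsilon)\rceil$ independent rounds suffice.
\end{proof}

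\section{Quantum Assistance Without Entanglement}\label{sec:lower}

\begin{question}
Can a few qubits replace the entanglement used in Theorem~\ref{thm:upper}?
\end{question}

We show that they cannot, by proving $\mr(\mathtt G_c^{\times m})>2^{cm}$. The idea for $m=1$ is as follows. A fitting matrix of rank at most $2^c$ attaches a subspace to each set $A$. We express the subspace of a random $A$ through those of other sets, in two stages. First, all but $O(c)$ points of $A$ are replaced by the individual points of $B$. Then the remaining points are replaced by points in the cells of $B$. The resulting sets lie inside $B$, which forces the diagonal entry at $(A,B)$ to vanish.

\subsection{Random Subspaces}

All spaces are complex and finite-dimensional, and all random variables take finitely many values. Once an inner product is chosen, $\Pi_U$ denotes the orthogonal projection onto $U$.

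\begin{definition}[Thin and Covering]
Let $U$ be a random subspace of $W$. It is \emph{$\theta$-thin} if $\E\dim(U\cap S)\le\theta\dim S$ for every subspace $S\le W$. It \emph{$\theta$-covers} a subspace $H\le W$ if, for every $Z\le H$, the image of $U\cap H$ in $H/Z$ has expected dimension at least $\theta\dim(H/Z)$.
\end{definition}

Enlarging $U$ preserves covering. If $U$ $\theta$-covers $H$, then the image of $U\cap H$ in any quotient of $H$ $\theta$-covers that quotient.

\begin{lemma}\label{lem:hull}
Let $U$ be a random subspace of $W$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For each $\theta>0$ there is a subspace $H$, called a \emph{$\theta$-hull} of $U$, such that $U$ $\theta$-covers $H$ and the image of $U$ in $W/H$ is $\theta$-thin. In particular, $\Pr[U\not\subseteq H]\le\theta\dim W$.
\item If $U$ $\theta$-covers $H_1$ and $H_2$, then it $\theta$-covers $H_1+H_2$.
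\item Suppose that a random subspace $H'\le H$ $\theta$-covers $H$, and that $U$ $\theta'$-covers $H'$ conditionally on $H'$. Then $U$ $\theta\theta'$-covers $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $H$ to maximize $\E\dim(U\cap H)-\theta\dim H$. Comparison with $Z\le H$ gives the covering property. For $S\ge H$, the image of $U$ meets $S/H$ in dimension $\dim(U\cap S)-\dim(U\cap H)$, so comparison with $S$ gives thinness. The last claim is Markov's inequality.

(b) Let $Z\le H_1+H_2$. The space $(H_1+Z)/Z$ is a quotient of $H_1$, and $(H_1+H_2)/(H_1+Z)$ is a quotient of $H_2$. Consider the images of $U\cap H_1$ and $U\cap H_2$ in these two spaces. The sum of their dimensions is at most the dimension of the image of $U\cap(H_1+H_2)$ in $(H_1+H_2)/Z$. Take expectations.

(c) For $Z\le H$, apply the conditional hypothesis to the quotient $(H'+Z)/Z$ of $H'$, and average over $H'$.
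\end{proof}

The next lemma is proved in Appendix A1.

\begin{lemma}[Scaling]\label{lem:scale}
Let $\delta>0$. If $U$ is $\theta$-thin in $W$, then some inner product on $W$ gives $\E\Pi_U\le(\theta+\delta)I$. If $U$ $\theta$-covers $W$, then some inner product on $W$ gives $\E\Pi_U\ge(\theta-\delta)I$.
\end{lemma}

\subsection{Spanning From Short Lists}

We use two kinds of \emph{random list} from a finite set $\Sigma$. A list of the first kind consists of $16$ independent uniform samples. A list of the second kind, defined when $|\Sigma|=5$, consists of all elements except a uniformly random one. In both cases, if $f$ has mean zero on $\Sigma$, then its average over the list has mean zero and second moment $\E|f|^2/16$.

We also use the Efron--Stein decomposition $f=\sum_{S\subseteq[n]}f_S$ of a function on $\Sigma^n$, where
\begin{equation}\label{eq:ES}
f_S(y)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\E[f\mid y_{S'}].
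\end{equation}
The components are orthogonal. The component $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

\begin{lemma}\label{lem:list}
Suppose that $U(y)$, with $y$ uniform in $\Sigma^n$, $\theta$-covers $H$. Draw independent random lists $\mathcal L_1,\dots,\mathcal L_n$. For an integer $K\ge1$, let $H_K$ be the sum of the spaces $U(y)\cap H$ over those $y$ for which $y_i\notin\mathcal L_i$ holds for at most $K$ indices $i$. Then
\[
\E\dim(H/H_K)\le4^{1-K}\theta^{-2}\dim H .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}, choose an inner product on $H$ such that $f(y)=\Pi_{U(y)\cap H}$ has mean $f_\emptyset\ge(\theta/2)I$. Put $\psi(d)=\prod_{j=1}^K(1-d/j)$. Then $\psi(0)=1$, the polynomial $\psi$ vanishes on $1,\dots,K$, and $|\psi(d)|=\binom{d-1}{K}\le2^d$ for $d>K$.

Let $\E_i$ average over coordinate $i$. The operator $\Delta=\sum_i(1-\E_i)$ multiplies $f_S$ by $|S|$. Since $\psi$ has degree $K$, the value at $y$ of
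\[
\psi(\Delta)f=\sum_S\psi(|S|)f_S
\]
is a linear combination of operators $f(y')$ with $y'$ differing from $y$ in at most $K$ coordinates. Let $R$ be the average of this function over $\mathcal L_1\times\dots\times\mathcal L_n$. The range of $R$ lies in $H_K$.

The list averages of distinct components $f_S$ are orthogonal, and averaging multiplies the second moment of $f_S$ by $16^{-|S|}$. In Hilbert--Schmidt norm,
\[
\E\|R-f_\emptyset\|_2^2=\sum_{|S|>K}\psi(|S|)^2\,16^{-|S|}\,\E\|f_S\|_2^2\le4^{-K}\dim H .
\]
Every unit vector $v\in\ker R$ has $\|(R-f_\emptyset)v\|\ge\theta/2$. Hence $\dim\ker R\le4\theta^{-2}\|R-f_\emptyset\|_2^2$, and the lemma follows.
\end{proof}

\subsection{Replacing Points by Cells}

For independent uniform group elements $u_a,v_{a'}$ with $a,a'\in[h]$, the $h^2$ ratios $u_av_{a'}^{-1}$ are far from independent. The following lemma says that subspaces of a low-dimensional space nevertheless intersect almost as if they were. Write $d_H$ for Hamming distance.

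\begin{lemma}\label{lem:mix}
Let $\dim W\le D$, and let $U_e(y)\le W$ for $e\in[h]^2$ and $y\in\Gamma^n$. For an integer $s\ge0$ put
\[
U_e^+(y)=\sum_{d_H(y,y')\le s}U_e(y'),\qquad \Lambda=\sum_{i\le s}2^i\binom ni .
\]
Suppose that $U_e^+(y)$, with $e$ and $y$ uniform, is $\mu$-thin for some $\mu>0$, and that $\lambda:=2h^2\mu\Lambda\le1$. Then, for independent uniform $u_a,v_{a'}\in\Gamma^n$,
\[
\E\dim\bigcap_{a,a'\in[h]}U_{(a,a')}(u_av_{a'}^{-1})\le\lambda^{h^2}\dim W+h^2D^4Q^{-s/2}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:scale} gives an inner product with $\E_y\Pi_{U_e^+(y)}\le2h^2\mu I$ for every $e$. Put $f_e(y)=\Pi_{U_e(y)}$. Split $f_e=f_e^{\rm lo}+f_e^{\rm hi}$, where $f_e^{\rm lo}$ is the sum of the Efron--Stein components with $|S|\le s$.

\emph{The low part.} If $y'$ is obtained from $y$ by overwriting at most $s$ fixed coordinates, then $U_e(y')\le U_e^+(y)$. Thus $0\le\E[f_e\mid y_S]\le2h^2\mu I$ whenever $|S|\le s$. By \eqref{eq:ES}, every $f_e^{\rm lo}(y)$ has operator norm at most $\lambda$.

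\emph{The high part.} Let $\phi$ be a matrix entry of $f_e^{\rm hi}$, so that $\E|\phi|^2\le1$. Its Fourier transform on $\Gamma^n$ is supported on irreducible representations that are nontrivial on more than $s$ factors. These have dimension at least $Q^s$. By Plancherel's formula, each Fourier coefficient of $\phi$ has norm at most $Q^{-s/2}$, and so does convolution by $\phi$. Hence
\begin{equation}\label{eq:gowers}
\big|\E\,\phi(uv^{-1})\alpha(u)\beta(v)\big|\le Q^{-s/2}\qquad\text{whenever }|\alpha|,|\beta|\le1 .
\end{equation}

\emph{Combining the two.} Order $[h]^2$ lexicographically, and let $\Pi_1,\dots,\Pi_{h^2}$ be the projections $f_{(a,a')}(u_av_{a'}^{-1})$ in this order. Put $w_r=\E\|\Pi_r\cdots\Pi_1\|_2^2$ and $w_0=\dim W$. If the $r$th pair is $(a,a')$, write $\Pi_{r-1}\cdots\Pi_1=R_1R_2$. Here $R_1$ collects the earlier pairs in row $a$, and $R_2$ collects the earlier rows. Then $R_1$ does not depend on $v_{a'}$, and $R_2$ does not depend on $u_a$. We have
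\[
w_r=\E\tr\big(\Pi_r\,R_1(R_2R_2^*)R_1^*\big).
\]
The low part of $\Pi_r$ contributes at most $\lambda w_{r-1}$. For the high part, fix all variables except $u_a$ and $v_{a'}$, and expand the trace into at most $D^4$ terms of the form \eqref{eq:gowers}. This gives $w_r\le\lambda w_{r-1}+D^4Q^{-s/2}$.

The product of all the projections is the identity on the intersection of their ranges. The expected dimension of that intersection is therefore at most $w_{h^2}$.
\end{proof}

For the rest of the proof, $m$ is a multiple of $4k\ell^2$ that is sufficiently large in terms of $c$, and
\begin{equation}\label{eq:par2}
D=2^{cm},\qquad s=\frac{m}{k\ell^2},\qquad\theta_0=2^{-14cm\ell},\qquad\theta_1=2^{-m/16}.
\end{equation}
The next lemma improves the very small covering parameter $\theta_0$ to $\theta_1$, which does not depend on $c$.

\begin{lemma}\label{lem:cells}
Let $n\le3cm$ and $1\le\dim W\le D$. Suppose that $U(F)\le W$, with $F$ uniform in $\Omega^n$, $\theta_0$-covers $W$. For a tuple $Y$ of $n$ cells, let $U^*(Y)$ be the sum of the spaces $U(F)$ over those $F$ for which $F_j\notin Y_j$ holds for at most $m/4$ indices $j$. Then, for independent uniform cells,
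\[
\E\dim U^*(Y)>\theta_1\dim W .
\]
\end{lemma}

\begin{proof}
Call a coset $\varphi=FK_\cP^n\subseteq\Omega^n$ a \emph{face} with partition $\cP$. The partition is the same in all $n$ coordinates. Put $\theta=2^{-16cm\ell}$.

\medskip\noindent\textbf{Step 1: pruning.} For a choice of subspaces $U'(F)\le U(F)$, write $W_\varphi=\sum_{F\in\varphi}U'(F)$. Choose these subspaces to maximize
\[
\E\dim U'(F)-\theta\sum_\cP\E\dim W_{FK_\cP^n},
\]
where $\cP$ ranges over all partitions of $[k]$.

Given a face $\varphi$ and $Z\le W_\varphi$, replace $U'(F)$ by $U'(F)\cap Z$ for all $F\in\varphi$. The first term drops by $\Pr[F\in\varphi]$ times the expected dimension of the image of $U'(F)$ in $W_\varphi/Z$, given $F\in\varphi$. The subtracted term drops by at least $\theta\Pr[F\in\varphi]\dim(W_\varphi/Z)$. By maximality,
\begin{equation}\label{eq:core}
U'(F),\text{ with $F$ uniform in $\varphi$, $\theta$-covers }W_\varphi\quad\text{for every face }\varphi .
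\end{equation}
Comparison with the choice $U'=U$ gives
\[
\E\dim U(F)-\E\dim U'(F)\le\theta k^kD<\theta_0 .
\]
The left side is at least $\theta_0\dim(W/W_{\Omega^n})$, because $U$ $\theta_0$-covers $W$. Hence $W_{\Omega^n}=W$.

\medskip\noindent\textbf{Step 2: one merge.} Let $\varphi=F_0K_\cP^n$, where $\cP$ is a nonfinal partition of the merging process, with selected parts $I_a,I'_{a'}$ for $a,a'\in[h]$. A uniform $F\in\varphi$ is obtained from $F_0$ by right multiplication with one independent uniform element of $\Gamma^n$ on each part. Call these elements $u_a$ on $I_a$ and $v_{a'}$ on $I'_{a'}$.

After the merge $e=(a,a')$, the subface containing $F$ is determined by $y=u_av_{a'}^{-1}$, and its $j$th factor is determined by $y_j$. Denote this subface by $\varphi(e,y)$. Put $U_e(y)=W_{\varphi(e,y)}\le W_\varphi$, and define $U_e^+$ and $\Lambda$ as in Lemma~\ref{lem:mix}. We claim that
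\begin{equation}\label{eq:step}
U_e^+(y),\text{ with $e,y$ uniform, $\mu_h$-covers }W_\varphi,\qquad\text{where }\mu_h=\frac{(\theta/2)^{1/h^2}}{2h^2\Lambda}.
\end{equation}
Otherwise the quotient $\overline W$ of $W_\varphi$ by a $\mu_h$-hull is nonzero, and the image of $U_e^+(y)$ in it is $\mu_h$-thin. The image of $U'(F)$ lies in the images of all the spaces $U_{(a,a')}(u_av_{a'}^{-1})$. So \eqref{eq:core} and Lemma~\ref{lem:mix} give
\[
\theta\dim\overline W\le(\theta/2)\dim\overline W+k^2D^4Q^{-s/2}.
\]
Since $Q^{-s/2}\le2^{-cm\ell^2/2}$, the last term is less than $\theta/2$. This contradiction proves \eqref{eq:step}.

\medskip\noindent\textbf{Step 3: all merges.} For a tuple $Y$ of cells, let $U^{[d]}(Y)$ be the sum of the $U'(F)$ over those $F$ with $F_j\notin Y_j$ for at most $d$ indices. Take a face $\varphi$ whose partition has $t$ merging steps left. Run these steps, passing each time to a uniform subface, and let $Y$ be the final face. We show by induction on $t$ that $U^{[ts]}(Y)$ $\gamma$-covers $W_\varphi$, where $\gamma$ is the product of the $\mu_h$ over these steps.

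For $t=0$ the two spaces coincide. For $t>0$, condition on the first subface $\varphi(e,y)$, and let $d_H(y,y')\le s$. Run the process from $\varphi(e,y')$ with the same subsequent partitions. Given the partitions, the $n$ coordinates evolve independently. We can therefore couple the two runs so that their final faces $Y$ and $Y'$ agree wherever $y$ and $y'$ agree. Then $U^{[(t-1)s]}(Y')\le U^{[ts]}(Y)$.

By induction, $U^{[ts]}(Y)$ $(\gamma/\mu_h)$-covers $U_e(y')$. By Lemma~\ref{lem:hull}(b), it $(\gamma/\mu_h)$-covers $U_e^+(y)$. Now \eqref{eq:step} and Lemma~\ref{lem:hull}(c) complete the induction.

Apply this to $\varphi=\Omega^n$. Since $ks\le m/4$, we obtain $\E\dim U^*(Y)\ge\gamma\dim W$. We have $\Lambda\le(6\mathrm{e}cm/s)^s\le2^{5\ell s}$ and $\log(2/\theta)\le17cm\ell$. Observation~\ref{obs:merge} then gives
\[
\log\frac1\gamma\le17cm\ell\cdot\frac{8}{c\ell^2}+5k\ell s+k\log(2k^2)=\frac{141m}{\ell}+k\log(2k^2)<\frac m{16}.
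\]
Thus $\gamma>\theta_1$.

\medskip\noindent\textbf{Step 4: independent cells.} So far the cells $Y_j$ share one random partition, and given that partition they are independent uniform cosets. For $\sigma\in(S_k)^n$, let $\sigma_j$ permute the $k$ entries of $F_j$. Steps 1--3 apply to the family $F\mapsto U(\sigma F)$ and give $\E\dim U^*(\sigma Y)>\theta_1\dim W$. Average over uniform $\sigma$. The cells $\sigma_jY_j$ are then independent and uniform.
\end{proof}

\subsection{The Rank Bound}

\begin{theorem}\label{thm:rank}
For all sufficiently large $c$ and every $m\ge1$, we have $\mr(\mathtt G_c^{\times m})>2^{cm}$.
\end{theorem}

\begin{proof}
Suppose that the bound fails for some $m$. By submultiplicativity it fails for every multiple of $m$, so we may take $m$ as in \eqref{eq:par2}. Factor a fitting matrix as $M_{yx}=f_y(v_x)$, with vectors $v_x\in\C^D$ and linear functionals $f_y$.

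For a tuple $A=(A_1,\dots,A_m)$ of sets of points, let $V(A)$ be the span of all $v_x$ with $x$ of the form $((A_i,B_i))_{i\le m}$. If there is no such vertex, $V(A)=0$. For a tuple $B$ of subsets of $\Omega$, put
\[
Z(B)=\sum\{V(A')\ :\ A'_i\subseteq B_i\text{ for some }i\}.
\]
If $x=((A_i,B_i))_{i\le m}$ is a vertex, then $f_x$ vanishes on $Z(B)$, while $f_x(v_x)\ne0$. Thus
\begin{equation}\label{eq:goal}
V(A)\not\subseteq Z(B)\quad\text{whenever all the pairs $(A_i,B_i)$ are admissible.}
\end{equation}

We now choose $A$ and $B$ at random. For each $(i,j)\in[m]\times[\nu]$, draw five independent uniform points and a uniform index $z_{ij}\in[5]$. Call the point with index $z_{ij}$ \emph{red} and the other four \emph{blue}. Let $A_i$ and $B_i^0$ be the sets of red and blue points with first index $i$. Let $B_i$ be the union of $B_i^0$ and $T$ independent uniform cells. The red points are independent of $B$. By Lemma~\ref{lem:adm}, all $m$ pairs are admissible with probability at least $2^{-m}$. We show that $V(A)\subseteq Z(B)$ except with probability $7/D<2^{-m}$, which contradicts \eqref{eq:goal}.

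For $J\subseteq[m]\times[\nu]$ and $F\in\Omega^J$, define
\[
U_J(F)=\sum\big\{V(A')\ :\ A'_i\subseteq B_i^0\cup\{F_{ij}:(i,j)\in J\}\text{ for all }i\big\}.
\]
Let $R_J\in\Omega^J$ be the tuple of red points indexed by $J$.

\medskip\noindent\textbf{Step 1: most red points can be replaced by blue ones.} Condition on the five-tuples of points, so that $V(A)$ is a function of $z$. Let $H$ be a $D^{-2}$-hull of this random subspace. Then $V(A)\subseteq H$ except with probability $1/D$.

Apply Lemma~\ref{lem:list} with the lists $[5]\setminus\{z_{ij}\}$ and $K=3cm$. We get $H_K=H$ except with probability $4D^{-6}\cdot D^4\cdot D=4/D$. Each tuple that contributes to $H_K$ selects the red point in at most $3cm$ places. So, except with probability $5/D$,
\begin{equation}\label{eq:s1}
V(A)\subseteq\sum_{|J|\le3cm}U_J(R_J).
\end{equation}

\medskip\noindent\textbf{Step 2: the remaining red points lead into one hull.} Now condition only on the blue points. For an array $Y'$ of cells indexed by $[m]\times[12c]$, put
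\[
\widehat U(Y')=\sum\Big\{V(A')\ :\ A'_i\subseteq B_i^0\cup\bigcup_{u\le12c}Y'_{iu}\ \text{ for at least $m/2$ values of }i\Big\}.
\]
Let $\widehat H$ be a $\theta_1$-hull of $\widehat U(Y')$ for independent uniform cells. It depends only on the blue points. We claim that, for each $J$ with $|J|\le3cm$,
\begin{equation}\label{eq:s2}
\Pr\big[U_J(R_J)\not\subseteq\widehat H\big]\le\theta_0D .
\end{equation}
Use a bar for images in $\C^D/\widehat H$. Let $W$ be a $\theta_0$-hull of $\overline{U_J(F)}$ for uniform $F$. Since $R_J$ is uniform, \eqref{eq:s2} follows from Lemma~\ref{lem:hull}(a) if $W=0$.

Suppose that $W\ne0$. Lemma~\ref{lem:cells}, applied to $U(F)=\overline{U_J(F)}\cap W$, gives $\E\dim U^*(Y)>\theta_1\dim W$ for independent uniform cells $Y$ indexed by $J$. At most $m/4$ values of $i$ occur more than $12c$ times as a first index in $J$. For every other $i$, place the cells $Y_{ij}$ in distinct positions of row $i$ of an array $Y'$. Fill the rest of $Y'$ with independent uniform cells.

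Take any $F$ that contributes to $U^*(Y)$. Apart from the rows just excluded, at most $m/4$ rows contain an index with $F_{ij}\notin Y_{ij}$. Hence $U_J(F)\le\widehat U(Y')$, and so $U^*(Y)\le\overline{\widehat U(Y')}\cap W$. This contradicts the $\theta_1$-thinness of $\overline{\widehat U(Y')}$ and proves \eqref{eq:s2}.

There are at most $\nu^{3cm}\le2^{12cm\ell}$ sets $J$. By a union bound, the right side of \eqref{eq:s1} lies in $\widehat H$ except with probability $1/D$.

\medskip\noindent\textbf{Step 3: the cells of $B$ span that hull.} We have $T=8c\cdot12c\cdot16$. So the cells of $B$ can be divided into $8c$ independent batches, each supplying a list of $16$ cells for every position in $[m]\times[12c]$.

If $Y'$ takes its entries from the lists of one batch in all but $m/4$ positions, then $\widehat U(Y')\le Z(B)$. Indeed, each $A'$ that contributes to $\widehat U(Y')$ satisfies $A'_i\subseteq B_i$ for at least $m/4$ values of $i$.

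Apply Lemma~\ref{lem:list} with $K=m/4$ to the batches in turn, each time in the quotient of $\widehat H$ by the part already spanned. Each batch multiplies the expected remaining dimension by at most $4^{1-m/4}\theta_1^{-2}\le2^{-m/4}$. After $8c$ batches this expectation is at most $D\cdot2^{-2cm}=1/D$. So $\widehat H\subseteq Z(B)$ except with probability $1/D$.

The three steps together give $V(A)\subseteq Z(B)$ except with probability $7/D$, as required.
\end{proof}

\subsection{The Separation and Its Consequences}

\begin{theorem}\label{thm:main}
For every sufficiently large integer $b$ there is an SNFC channel $N$ with at most $2^b$ inputs, satisfying $c_\circ(N)=\mathrm{ci}_\circ(N)=0$, such that the following hold for every $m\ge1$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $0<\varepsilon\le1/2$, shared entanglement and $O(m\log(1/\varepsilon))$ classical bits from Alice to Bob achieve success probability at least $(1-\varepsilon)^m$ on $N^{\times m}$. The implied constant is absolute.
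\item Every protocol for $N^{\times m}$ that has no prior entanglement and exchanges at most $mb^{1/11}$ qubits has success probability at most $2^{-mb^{1/11}}$. If it also has no shared randomness, its success probability is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=b^{1/11}$, $c=\lceil4\beta\rceil$ and $N=N_c$. By \eqref{eq:size}, $N$ has at most $2^b$ inputs when $b$ is large.

(i) Run the protocol of Theorem~\ref{thm:upper} in every coordinate, and answer \textsc{yes} if all the runs do. A corrupted output is adjacent to the input in some coordinate, and that run never answers \textsc{yes}.

(ii) The graph $\mathtt G_c^{\times m}$ is an induced subgraph of $\mathtt S_N^{\times m}$. Theorem~\ref{thm:rank} therefore gives $\mr(\mathtt S_N^{\times m})>2^{4m\beta}$, whereas $4^q\le2^{2m\beta}$. By Proposition~\ref{prop:rank}, positive success probability is impossible without shared randomness. With shared randomness it requires $1+mb/\eta>2^{2m\beta}$, which gives $\eta\le2^{-m\beta}$ for large $b$.
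\end{proof}

\begin{remark}
Some examples in~\cite{Source} also credit Bob for identifying the input from a corrupted output. Theorem~\ref{thm:main} depends only on the support graph, so we may take $P(x|x)\ge1-2^{-b}$ for all $x$. Such identifications then add at most $2^{-b}$ to the probability of identifying any given input of $N$, and the separation persists.
\end{remark}

A \emph{Las Vegas} protocol never outputs a wrong value, and on each valid input it outputs a value with probability at least $1/2$.

\begin{corollary}\label{cor:cc}
For every large $b$ there is a partial Boolean function on $b$-bit inputs that has a one-way Las Vegas protocol using entanglement and $O(1)$ classical bits. Every Las Vegas protocol for it without entanglement exchanges more than $b^{1/11}$ qubits, even with interaction and shared randomness.
\end{corollary}

\begin{proof}
Take equality on the inputs of $N$, under the promise that $x$ and $y$ are equal or adjacent. Theorem~\ref{thm:upper} with $\varepsilon=1/2$ certifies equality. To certify inequality, Alice also sends a random parity of her bits, chosen with shared randomness obtained from entanglement. Conversely, a Las Vegas protocol performs conclusive identification with success probability at least $1/2$.
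\end{proof}

\begin{corollary}\label{cor:bell}
For every large $b$ there is a Bell experiment on a maximally entangled state, with at most $2^{b+1}$ two-outcome projective measurements per party, whose exact simulation with shared randomness and no entanglement needs at least $b^{1/11}/2-1$ qubits of communication in the worst case.
\end{corollary}

\begin{proof}
Let Bob's settings be the projections $P_A$ and $P_B$ that occur in admissible pairs, and let Alice's be their transposes. Two runs of a $q$-qubit simulation and two further bits implement one round of the protocol in Theorem~\ref{thm:upper}. The success probability is at least $2^{-14}$, so $2q+2>b^{1/11}$.
\end{proof}

\section{Discussion}\label{sec:disc}

\noindent{\it Summary of Results}\smallskip

\noindent For the channels constructed here, with $b$-bit inputs and no false identification:
\begin{itemize}[itemsep=0pt]
\item[$\checkmark$] entanglement and $O(1)$ classical bits achieve any fixed success probability below one;
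\item[$\checkmark$] without entanglement, $b^{1/11}$ qubits achieve success probability at most $2^{-b^{1/11}}$;
\item[$\checkmark$] the lower bound per factor persists under co-normal products.
\end{itemize}
The results have three restrictions. The protocol with entanglement is inconclusive with a small positive probability. The communication problem carries a promise. The product bound concerns $N^{\times m}$, and not $m$ independent uses of $N$.\medskip

\noindent{\it Role of Quasirandomness}\smallskip

\noindent The protocol of Theorem~\ref{thm:upper} works for any nontrivial finite group, and its cost depends only on the relative dimensions of the subspaces involved. The lower bound uses the absence of small representations in one place, inequality~\eqref{eq:gowers}. Some such hypothesis is needed. For abelian $\Gamma$ the space $\mathcal H$ has dimension $k$, and Alice can send Bob his halves of the entangled states with $O(\log k)$ qubits.\medskip

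\noindent{\it Open Problems}
\begin{enumerate}[label=\arabic*),itemsep=0pt]
\item \textbf{The exponent.} We have not optimized $1/11$. Can $O(1)$ bits with entanglement replace $\Omega(b)$ qubits?
\item \textbf{Certain identification.} Does a constant versus polynomial separation hold when the protocol with entanglement must succeed with probability one?
\item \textbf{Independent uses.} How large can the gap between the two assistance rates be for $N^{\otimes m}$, whose support graph is a strong power?
\end{enumerate}

\noindent{\it Concluding Remarks}\smallskip

\noindent With two-sided bounded error, constant communication with entanglement can be replaced by constant classical communication~\cite{SZ}. Conclusive identification differs from that setting only in forbidding one of the two kinds of error. This change is enough for entanglement to save polynomially many qubits at a constant classical cost.

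\section*{Appendix}
\subsection*{A1. Proof of Lemma~\ref{lem:scale}}

Suppose first that $U$ is $\theta$-thin. Fix a reference inner product on $W$, and let $d=\dim W$. For a Hermitian form $M$ with $0<M\le I$, put
\[
\Phi(M)=\E\ln\det(M|_U)-\theta\ln\det M,
\]
where determinants are taken in orthonormal bases for the reference inner product.

\emph{The function $\Phi$ is bounded below.} Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_1\le\dots\le\lambda_d\le1$. Put $S_a=\operatorname{span}(e_1,\dots,e_a)$, and let $J(U)$ be the set of indices $a$ with $U\cap S_a\ne U\cap S_{a-1}$. An echelon basis shows that the normalized Pl\"ucker coordinate $\Delta(U)$ of $U$ indexed by $J(U)$ is nonzero. By the Cauchy--Binet formula,
\[
\det(M|_U)\ge|\Delta(U)|^2\prod_{a\in J(U)}\lambda_a .
\]
Thinness gives $\E|J(U)\cap[j]|\le\theta j$ for every $j$. Write $-\ln\lambda_a=\sum_{j\ge a}\gamma_j$ with $\gamma_j\ge0$. Then
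\[
-\E\sum_{a\in J(U)}\ln\lambda_a=\sum_j\gamma_j\,\E|J(U)\cap[j]|\le\theta\sum_jj\gamma_j=-\theta\ln\det M .
\]
Hence $\Phi(M)\ge\E\ln|\Delta(U)|^2$. The same sets $J(U)$ can be used for all eigenbases near $(e_a)$, and the corresponding Pl\"ucker coordinates stay bounded away from zero there. Compactness of the unitary group gives a uniform lower bound.

\emph{A near-minimizer works.} Take $M$ with $\Phi(M)$ within $\epsilon$ of the infimum, and use it as the inner product. For a unit vector $u$ and $0<t<1$, the form $M'(v,v)=M(v,v)-t|M(u,v)|^2$ also lies in the domain of $\Phi$. Therefore
\[
-\epsilon\le\Phi(M')-\Phi(M)=\E\ln\big(1-t\|\Pi_Uu\|^2\big)-\theta\ln(1-t).
\]
It follows that $\E\|\Pi_Uu\|^2\le(\epsilon-\theta\ln(1-t))/t$. Choosing first $t$ and then $\epsilon$ small gives $\E\Pi_U\le(\theta+\delta)I$.

Finally, suppose that $U$ $\theta$-covers $W$. Annihilators in the dual space satisfy $\dim(U^\circ\cap Z^\circ)=\dim W/(U+Z)$, so $U^\circ$ is $(1-\theta)$-thin in $W^*$. Apply the first part to $U^\circ$. Under the dual inner product, $U^\circ$ corresponds to the orthogonal complement of $U$. Hence $\E(I-\Pi_U)\le(1-\theta+\delta)I$, as claimed.\qed

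\end{document}
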